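# Learning Context-Free Sources from Positive Examples When Frames Are Reused According to Zipf's Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis showed that regular languages can be learned from positive examples drawn from a noncomputable distribution. He asked whether context-free languages can be reached, and whether more practicable distributions would do. We study a speaker who stores random *frames*, sentences with one constituent left open, and reuses them with fresh fillers. We prove that if the frequencies of the frames lie between two summable power laws, then *for every probabilistic context-free grammar in Chomsky normal form, the speaker's distribution can be learned in total variation from unannotated sentences*. The time is polynomial in the size of the grammar, its mean sentence length, and the inverse error parameters. No restriction is placed on ambiguity, rank or separation. For a fixed ranked frequency law, both power-law bounds are also necessary: the upper one unconditionally, and the lower one if noisy parity is hard for polynomial-size circuits.

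**Keywords:** grammatical inference, positive examples, probabilistic context-free grammars, Zipf's law, distribution learning

## 1. Introduction

Children acquire syntax in a few years, mostly by hearing correct sentences. Learning theory has found it hard to explain how an algorithm could do the same. If the sentences are presented arbitrarily, even the regular languages cannot be identified (Gold, 1967). If they are drawn from a probabilistic grammar, the necessary information is there (Horning, 1969), but extracting it appears intractable, since probabilistic automata can already express noisy parity (Kearns et al., 1994).

Three ways around this obstacle have been studied.

- *Restrict the grammar.* Positive results are known for deterministic automata with distinguishable states (Clark & Thollard, 2004), nonsingular hidden Markov models (Mossel & Roch, 2005), and context-free subclasses with special distributional properties (Clark, 2006; Shibata & Yoshinaka, 2016). Clark and Fijalkow (2020) give consistent estimators for anchored grammars of restricted ambiguity. Parley et al. (2026) study random grammars of uniform depth.
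- *Give the learner more than sentences.* Examples are queries about nonterminals (Angluin, 1987) and skeletons of derivations (Sakakibara, 1992). With conditional queries, all hidden Markov models are learnable (Liu & Moitra, 2024, following Kakade et al., 2023).
- *Make an assumption about the speaker.* Denis (2001) draws examples from the Solomonoff-Levin distribution conditioned on the target, and learns all regular languages exactly. His argument rests on recombination: a grammatical string built from a frequent prefix and a frequent suffix is itself frequent.

Denis ends by asking whether this approach can reach context-free languages. He also asks which properties of his distribution matter, in the hope of replacing it by one that could plausibly describe a corpus. We address the two questions together.

Our assumption is that speakers repeat themselves. Much of child-directed speech is built on recurrent frames with open slots (Cameron-Faulkner et al., 2003), and linguistic frequencies tend to follow power laws (Zipf, 1949). We model a frame as a random derivation from which one random constituent has been removed. The speaker picks the $t$-th stored frame with probability $z_t$ and fills it by running the grammar. The learner sees only the resulting strings. Models that store the output of a generator and reuse it with power-law frequencies are well known in computational linguistics (Cohn et al., 2010; Goldwater et al., 2011), and ours is a simple variant of them.

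Our main result (Theorem 1) is that such a source can be learned in total variation in polynomial time whenever

$$t^{-a}/C\le z_t\le Ct^{-b}\qquad(a\ge b>1).$$

The grammar is any probabilistic context-free grammar in Chomsky normal form, and its mean sentence length counts as a size parameter. Within these bounds, the frequencies may be chosen by an adversary who has seen the frames. To our knowledge, this is the first polynomial-time guarantee in total variation for arbitrary grammars of this kind from plain sentences of a passive, samplable source.

Theorem 2 gives a converse. Assuming that noisy parity is hard, *a fixed ranked frequency law permits polynomial-time learning in this model if and only if it lies between two such power laws*. Theorem 3 extends the positive result to binary mildly context-sensitive grammars of bounded fan-out. Unlike Denis, we obtain approximation and not exact identification, which is impossible in polynomial time for these sources (Section 6.3).

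The learner uses contexts as nonterminals, as in distributional learning (Clark, 2010), and fits its rules by online gradient descent (Zinkevich, 2003). Errors are measured in relative entropy so that they do not compound. Liu and Moitra (2024) use relative entropy for the same purpose in a different algorithm. The main new step is a structure theorem: Zipfian reuse gives the source a recombination property, even when some nonterminals have no context of their own.

Section 3 defines the model. Section 4 isolates the recombination property and shows that it suffices for learning. Section 5 proves that Zipfian sources have it. Section 6 contains the main theorems.

## 2. Preliminaries

### 2.1. Probabilistic context-free grammars

Let $\Sigma$ have $\sigma\ge2$ letters. We write $\Sigma^{\le n}$ for the nonempty strings of length at most $n$, and $U_k$ for the uniform distribution on $\Sigma^k$. A product of distributions on strings is the law of the concatenation of independent draws. A string is identified with its point mass.

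A target grammar $G$ is a probabilistic context-free grammar (PCFG) in Chomsky normal form, in which derivations from every nonterminal terminate almost surely. Its rule probabilities are otherwise arbitrary. Let $\mathcal G(m,\ell)$ be the class of such grammars with at most $m$ nonterminals and mean sentence length at most $\ell$.

We write $P$ for the law of a random derivation tree and also for the law of its yield. We write $P_A$ for the corresponding laws starting from the nonterminal $A$. A *node* always means a nonterminal node, and its *width* is the length of its yield. If a tree $T$ has a yield of length $|T|$, it has $2|T|-1$ nodes, and they cover distinct intervals.

A hypothesis $H$ is a PCFG with rational probabilities, no empty rules and no cycles of unit rules. Its string probabilities $P_H(x)$ are computable in polynomial time by the inside algorithm (Baker, 1979).

### 2.2. Distances between distributions

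We write $d$ for total variation distance and $KL$ for relative entropy in nats. Relative entropy is jointly convex, is additive over products of distributions on strings of fixed lengths, and satisfies Pinsker's inequality $d\le\sqrt{KL/2}$ (Cover & Thomas, 2006).

**Lemma 1.** *Let $\nu,\nu',Q$ be distributions on a finite set $\Omega$. Suppose that $0<\eta\le1/2$, that $Q\ge\eta/|\Omega|$ everywhere, and that $B\ge\ln(|\Omega|/\eta)$. Then*

$$KL(\nu\|Q)\le KL(\nu'\|Q)+2B\,d(\nu,\nu')+2\eta .$$

**Proof:** Put $d=d(\nu,\nu')$. The function $-\ln Q$ takes values in $[0,B]$, so its means under $\nu$ and $\nu'$ differ by at most $Bd$.

Couple the two laws so that they disagree with probability $d$. By Fano's inequality, their entropies differ by at most $h_2(d)+d\ln|\Omega|$, where $h_2$ is the binary entropy. Gibbs' inequality gives

$$h_2(d)\le d\ln\frac1\eta+(1-d)\ln\frac1{1-\eta}\le d\ln\frac1\eta+2\eta.$$

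The entropies therefore differ by at most $Bd+2\eta$. Add the two bounds. □

### 2.3. Noisy parity

A noisy parity example for $s\in\{0,1\}^t$ is a pair $(r,\langle r,s\rangle\oplus e)$. Here $r$ is uniform, the inner product is taken modulo 2, and $e$ is an independent bit equal to 1 with probability $1/4$.

The *noisy parity assumption* is that no family of polynomial-size randomized circuits can, for infinitely many $t$, recover every $s\in\{0,1\}^t$ from independent examples with probability at least $1/2$. We use it only in Theorem 2.

## 3. Learning from reused frames

A speaker who once said "Where did you put the red cup?" may retain "Where did you put NP?" and later complete it with other noun phrases.

*Definition 1.* A *frame* is a derivation tree from which everything below one node, the *slot*, has been erased. Its yield has the form $uAv$. A *random frame* is obtained by drawing a tree from $P$ and choosing the slot uniformly among its nodes. We write $F_\varphi$ for the law of the tree, or sentence, obtained by completing $\varphi$ with a fresh derivation from $A$.

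*Definition 2.* An *inventory* is a sequence $\varphi_1,\varphi_2,\dots$ of independent random frames. A *frequency law* is a sequence $z=(z_t)_{t\ge1}$ of nonnegative numbers with sum at most 1. Put $z_0=1-\sum_{t\ge1}z_t$. The associated *source* is

$$\mu=z_0P+\sum_{t\ge1}z_tF_{\varphi_t}.$$

We let $\varphi_0$ be the frame whose slot is the root, and abbreviate $F_{\varphi_t}$ to $F_t$. Thus $F_0=P$.

Every sentence of the source is grammatical. The source can be sampled whenever $G$ and $z$ can, by drawing each frame when it is first needed. The learner receives independent strings from $\mu$, and sees no frames, indices or slot boundaries. The case $z_0=1$ is the ordinary problem of learning a PCFG.

*Definition 3.* For $a\ge b>1$ and $C\ge1$, let $Z(a,b,C)$ be the set of frequency laws with $t^{-a}/C\le z_t\le Ct^{-b}$ for all $t\ge1$. A law is *Zipfian* if it belongs to some $Z(a,b,C)$.

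*Definition 4.* Context-free sources are *learnable under $z$* if there is an algorithm with the following property. It takes as input $\Sigma,m,\ell,\epsilon,\delta$ and runs in time polynomial in $\sigma,m,\ell,1/\epsilon,1/\delta$. For every $G\in\mathcal G(m,\ell)$, given examples from $\mu$, it outputs $H$ with $d(P_H,\mu)\le\epsilon$ with probability at least $1-\delta$. The probability is over the inventory, the examples and the algorithm's coins.

## 4. Learning from recombination schemes

This section does not involve a target grammar. Fix $n$ and any distribution $\nu$ on $\Sigma^{\le n}$.

A *context* is a triple $c=(u,k,v)$ with $k\ge1$ and $|u|+k+|v|\le n$. We identify it with the set $u\Sigma^kv$. If $\nu(c)>0$, let $\nu_c$ be the law of the *filler* $w$ of a sentence $uwv$ drawn from $\nu$ conditioned on $c$. Each sentence belongs to at most $n^2$ contexts and has at most $n^2$ nonempty factors.

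A *component* is one of the following:

- a context $c=(u,k,v)$ with $\nu(c)>0$, of width $k$ and law $\nu_c$;
- a nonempty string $w$, of width $|w|$ and law $w$;
- a *blank* $\square_k$, of width $k$ and law $U_k$.

A *phrase* $\beta$ is a sequence of one to four components of total width at most $n$. Its law $\nu_\beta$ is the product of their laws. A phrase is *legal* for a context $c$ if it has the same width as $c$ and all its contexts are narrower than $c$. We add a start symbol $\circ$, for which every phrase is legal, and put $\nu_\circ=\nu$.

*Definition 5.* A *recombination scheme* consists of a set of contexts and, for each $X$ that is $\circ$ or one of these contexts, a distribution $p_X$ on phrases legal for $X$. The phrases may use only contexts from the set. The *defect* of $X$ is

$$\operatorname{def}(X)=d\Big(\nu_X,\sum_\beta p_X(\beta)\nu_\beta\Big).$$

Run the scheme as a grammar from $\circ$, leaving strings and blanks unexpanded. Its *cost* is the expected sum of the defects of the symbols rewritten.

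The scheme is *$\theta$-frequent* if each of its contexts has probability at least $\theta$, and each of its strings of length at least 2 occurs as a factor with probability at least $\theta$.

A run rewrites at most $2n$ symbols, because the contexts in it cover distinct intervals that are pairwise nested or disjoint.

*Example 1.* Let $\nu$ be generated by a deterministic probabilistic automaton all of whose sentences have length $n$. Represent each nonfinal state by the context consisting of a prefix that reaches it, with the rest of the sentence left open. The transitions then form a scheme of cost 0, which is frequent if these prefixes are. Frequent schemes thus play the role of the positive teaching sets of Denis (2001).

We first show how to fit the rules of one symbol. Throughout, $\eta\le1/4$ is the reciprocal of an integer.

**Lemma 2.** *Let $R_1,\dots,R_M$ be distributions on a finite set $\Omega$, let $U$ be uniform on $\Omega$, and let $B\ge\ln(|\Omega|/\eta)$. For a probability vector $q$, put*

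$$Q_q=(1-2\eta)\sum_jq_jR_j+\frac\eta M\sum_jR_j+\eta U.$$

*From $N=4M^2/\eta^4$ independent draws from a distribution $\pi$ on $\Omega$, and the (rational) values of the $R_j$ at these draws, one can compute in polynomial time a vector $\hat q$ with the following property. For every probability vector $p$ and all distributions $\pi_1,\dots,\pi_M$ on $\Omega$,*

$$\mathbb E\,KL(\pi\|Q_{\hat q})\le\sum_jp_jKL(\pi_j\|R_j)+2B\,d\Big(\pi,\sum_jp_j\pi_j\Big)+7\eta.$$

**Proof:** The function $f_x(q)=-\ln Q_q(x)$ is convex. Its gradient has norm at most $\sum_jR_j(x)/Q_q(x)\le\Lambda$, where $\Lambda=M/\eta$.

Put $h=\eta/\Lambda^2$ and start from a vertex $q^{1}$ of the simplex. After the $i$-th draw $x_i$, project $q^{i}-h\nabla f_{x_i}(q^{i})$ onto the simplex. Round the result, moving it by at most $h\eta/6$, to a point $q^{i+1}$ of a fixed rational grid in the simplex. The simplex has diameter at most $\sqrt2$, so

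$$\|q^{i+1}-p\|^2\le\|q^{i}-p\|^2-2h\big(f_{x_i}(q^{i})-f_{x_i}(p)\big)+h^2\Lambda^2+h\eta/2 .$$

Summing over $i$ gives

$$\frac1N\sum_{i=1}^N\big(f_{x_i}(q^{i})-f_{x_i}(p)\big)\le\frac1{hN}+\frac\eta2+\frac\eta4=\eta .$$

Let $\hat q$ be the average of $q^1,\dots,q^N$. Since $x_i$ is independent of $q^i$, convexity yields $\mathbb E\,KL(\pi\|Q_{\hat q})\le KL(\pi\|Q_p)+\eta$.

Now put $\pi'=\sum_jp_j\pi_j$. From $Q_p\ge(1-2\eta)\sum_jp_jR_j$ and joint convexity we get

$$KL(\pi'\|Q_p)\le\sum_jp_jKL(\pi_j\|R_j)+4\eta.$$

Lemma 1, applied to $\pi$ and $\pi'$, completes the proof. □

The learner builds a model $Q_X$ for each symbol $X$. The model of a string or a blank is its own law.

**Algorithm $\mathcal A$**

**Input:** $n,\theta,\eta$

1. Draw $\lceil\theta^{-1}\ln(2n^2/(\theta\eta))\rceil$ examples. Let $D$ consist of their contexts, their factors, all letters, and the blanks of width at most $n$.
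2. **For** each context $X\in D$ in order of increasing width, and finally for $X=\circ$, **do**
   - Let $\Omega=\Sigma^k$ if $X$ has width $k$, and $\Omega=\Sigma^{\le n}$ if $X=\circ$.
   - List the phrases $\beta_1,\dots,\beta_M$ over $D$ that are legal for $X$. Let $R_j$ be the product of the models of the components of $\beta_j$.
   - Put $N=4M^2/\eta^4$ and draw $\lceil2N/\theta\rceil$ new examples. Keep the fillers of those that belong to $X$. For $X=\circ$, keep the examples themselves.
   - **If** at least $N$ are kept, apply Lemma 2 to the first $N$ and set $Q_X=Q_{\hat q}$. **Otherwise** let $Q_X$ be uniform on $\Omega$.

**Output:** the grammar $H$ with start symbol $\circ$ whose rules express these mixtures.

Uniform laws have PCFGs of polynomial size, so $H$ is a hypothesis in the sense of Section 2.1, and $P_H=Q_\circ$. The values $R_j(x)$ are computed by the inside algorithm.

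**Proposition 1.** *Algorithm $\mathcal A$ runs in time polynomial in $\sigma,n,1/\theta,1/\eta$. If $\nu$ has a $\theta$-frequent scheme of cost at most $\eta$, then*

$$\mathbb E\,d(P_H,\nu)\le4\sqrt{n\eta B},\qquad\text{where } B=(n+1)\ln\sigma+\ln(1/\eta).$$

**Proof:** The time bound follows from $M\le(|D|+1)^4$.

At most $2n^2/\theta$ contexts and factors have probability at least $\theta$. Step 1 finds all of them with probability at least $1-\eta$. Fix a set $D$ for which this happens.

For a symbol $X$ of the scheme, put $E_X=\mathbb E\,KL(\nu_X\|Q_X)$. The number of examples kept for $X$ is binomial with mean at least $2N$. By Chebyshev's inequality, it is below $N$ with probability at most $2/N\le\eta$, and in that case the divergence is at most $B$. Otherwise the first $N$ kept strings are independent draws from $\nu_X$, independent of the earlier models.

Apply Lemma 2 with $p=p_X$ and $\pi_j=\nu_{\beta_j}$. By additivity of relative entropy,

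$$E_X\le\sum_\beta p_X(\beta)\sum_{c\text{ in }\beta}E_c+2B\operatorname{def}(X)+8\eta B ,$$

where contexts are counted with multiplicity. Unrolling this inequality along a run of the scheme gives

$$E_\circ\le2B\eta+2n\cdot8\eta B\le18n\eta B.$$

By the inequalities of Pinsker and Jensen, the expected distance is at most $3\sqrt{n\eta B}$. Failure in Step 1 adds at most $\eta\le\sqrt{n\eta B}$. □

## 5. Frequent recombination schemes

A stored frame can make frequent a context that the grammar alone would almost never produce. Nearly all sentences in that context then come from this one frame, so their fillers are nearly a sample from a single nonterminal.

Not every nonterminal can be isolated in this way. Suppose that $A$ and $A'$ occur only at the beginning of a sentence, followed by the same final letter. Their frames then look alike. We will show that such nonterminals can be bypassed, because the parts of sentences that surround them come from a short list.

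Fix $a,b,C$ and a target $G$. Put $\bar z_0=1$, $\bar z_i=Ci^{-b}$ for $i\ge1$, and

$$W=1+\frac{Cb}{b-1}\ \ge\ \sum_{i\ge0}\bar z_i,\qquad\bar\mu=\sum_{i\ge0}\bar z_iF_i .$$

For every $z\in Z(a,b,C)$ we have $\mu\le\bar\mu$, as measures on trees. Let $w(\varphi)$ be the product of the rule probabilities in a frame $\varphi$. This is the probability that a tree drawn from $P$ extends $\varphi$.

**Lemma 3.** *Let $G\in\mathcal G(m,\ell)$. For every $i\ge0$, every tree $T$ and every $n\ge1$,*

$$\mathbb E\,F_i(T)\le2|T|\,P(T)\qquad\text{and}\qquad\mathbb E\,F_i\{T':|T'|>n\}\le3\ell/\sqrt n .$$

**Proof:** Both claims are clear for $i=0$, so let $i\ge1$. Every tree extending a frame $\varphi$ with $j$ letters has at least $2j+1$ nodes. A random frame therefore equals $\varphi$ with probability at most $w(\varphi)/(2j+1)$.

The frames that can be completed to $T$ are obtained by cutting $T$ at a node $y$. If $j_y$ is the number of letters outside $y$, then

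$$\mathbb E\,F_i(T)\le P(T)\sum_y\frac1{2j_y+1}.$$

The sum has fewer than $2|T|$ terms, which proves the first claim.

The nodes with $j_y<|T|/2$ lie on one branch and have distinct values of $j_y$, so they contribute at most $1+\ln|T|$. The other nodes contribute at most 2. The sum is thus at most $3+\ln|T|\le3\sqrt{|T|}$, which is at most $3|T|/\sqrt n$ when $|T|>n$. The second claim follows by summing over such trees. □

Given $n$, $\eta$ and $0<\delta<1$, define in turn

$$\gamma=\frac\eta{32n},\qquad\xi=\frac\eta{4n},\qquad\tau=\frac{\eta\xi\delta}{24Wm^2n^5},\qquad t=\Big\lceil\frac{2n}\tau\ln\frac{mn}\delta\Big\rceil,$$

$$\zeta=\frac{\tau t^{-a}}{Cn^2},\qquad\omega=\frac{\gamma\zeta\delta}{2Wn^2t},\qquad\theta=\frac\eta{12\,\big(n^2/\omega+(K+1)n\big)},$$

where $K$ is the least nonnegative integer with $\sum_{i>K}\bar z_i\le\eta/12$. For fixed $a$ and $b$, the number $1/\theta$ is bounded by a polynomial in $C,m,n,1/\eta,1/\delta$. Also $\theta\le\omega\le\zeta$.

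A *type* is a pair $\alpha=(A,k)$ with $k\le n$ and $P_A(\Sigma^k)>0$. There are at most $mn$ types. The type of a node is its label together with its width. A *random tree of type $\alpha$* is drawn from $P_A$ conditioned on having width $k$, and $P_\alpha$ is the law of its yield. Given the types of the two children of its root, their subtrees are independent random trees of those types.

*Definition 6.*

- A context $c$ is *rare* if $P(c)<\omega$. A node of a tree $T$ with $|T|\le n$ is *rare* if its context is.
- A type is *exposed* if, with probability at least $\tau$, a tree drawn from $P$ has length at most $n$ and contains a rare node of that type.
- A type is *safe* if a random tree of that type contains a node of unexposed type with probability at most $\xi$.
- A tree of length at most $n$ is *bad* if it contains a rare node of unsafe type.

Safe types are exposed, since $\xi<1$. Descendants of rare nodes are rare, since their contexts are smaller sets.

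**Lemma 4.** *Every exposed type $(A,k)$ satisfies $P_A(\Sigma^k)\ge\tau/n^2$. Moreover, $P(\text{bad})\le m^2n^4\tau/\xi$.*

**Proof:** Let $\alpha=(A,k)$ and $i+k+j\le n$. Let $E_{\alpha,i,j}$ be the event that the tree has a rare node of type $\alpha$ with $i$ letters to its left and $j$ to its right.

Consider the frames with yield $uAv$ such that $|u|=i$, $|v|=j$ and $(u,k,v)$ is rare. No tree extends two of them, so their total weight $w$ is at most 1. Furthermore, $P(E_{\alpha,i,j})=w\,P_A(\Sigma^k)$. Given this event, the subtree at the node is a random tree of type $\alpha$. There are at most $n^2$ pairs $(i,j)$, and the first claim follows.

Let $E^*$ be the event that the tree has length at most $n$ and has a rare node of unexposed type. Then $P(E^*)\le mn\tau$. Suppose that $\alpha$ is unsafe. Given $E_{\alpha,i,j}$, the subtree contains a node of unexposed type with probability greater than $\xi$, and any such node is rare. Hence $\xi P(E_{\alpha,i,j})\le P(E^*)$. Sum over the at most $mn^3$ triples $(\alpha,i,j)$ with $\alpha$ unsafe. □

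**Lemma 5.** *With probability at least $1-3\delta$, the inventory has both of the following properties.*

1. $\bar\mu(\text{bad})\le\eta/12$.
2. *There are distinct contexts $c_\alpha$, one for each exposed type $\alpha$ and of the same width, such that for every $z\in Z(a,b,C)$,*
$$\mu(c_\alpha)\ge\zeta\qquad\text{and}\qquad d(\mu_{c_\alpha},P_\alpha)\le\gamma.$$

**Proof:** By Lemmas 3 and 4,

$$\mathbb E\,\bar\mu(\text{bad})\le2nW\cdot m^2n^4\tau/\xi=\eta\delta/12.$$

By Markov's inequality, item 1 fails with probability at most $\delta$.

Write $u_iA_iv_i$ for the yield of $\varphi_i$. Say that $\varphi_i$ *displays* $(A,k)$ if $A_i=A$ and $(u_i,k,v_i)$ is a rare context. A random frame displays a given exposed type with probability at least $\tau/(2n)$. By the choice of $t$, every exposed type is displayed by one of $\varphi_1,\dots,\varphi_t$, except with probability $\delta$.

Next let $1\le i\le t$ and $k\le n$, and condition on $\varphi_i$. If $c=(u_i,k,v_i)$ is a rare context, put

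$$Y_{i,k}=\sum_{j\ne i}\bar z_jF_j(c).$$

The other frames are independent of $\varphi_i$, so Lemma 3 gives $\mathbb E\,Y_{i,k}\le2nW\omega=\gamma\zeta\delta/(nt)$. Except with probability $\delta$, all these variables are therefore at most $\gamma\zeta$.

Suppose that none of the three exceptions occurs. For each exposed $\alpha=(A,k)$, choose a frame $\varphi_i$ with $1\le i\le t$ that displays it, and put $c_\alpha=(u_i,k,v_i)$. By Lemma 4, this frame contributes mass $z_iP_A(\Sigma^k)\ge\zeta$ to $c_\alpha$, with filler law exactly $P_\alpha$. All other frames together contribute at most $\gamma\zeta$. This proves both inequalities.

If two types received the same context, they would have equal widths and different labels, and so would use different frames. One of these frames would contribute at least $\zeta$ to the variable $Y$ of the other, which is impossible. □

**Proposition 2.** *Suppose that the inventory has the properties in Lemma 5. Let $z\in Z(a,b,C)$ be such that $\mu(\Sigma^{\le n})\ge1/2$, and let $\nu$ be $\mu$ conditioned on $\Sigma^{\le n}$. Then $\nu$ has a $\theta$-frequent scheme of cost at most $\eta$.*

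**Proof:** The contexts of the scheme are the $c_\alpha$. They satisfy $\nu(c_\alpha)\ge\zeta\ge\theta$ and $\nu_{c_\alpha}=\mu_{c_\alpha}$.

*Rules for $c_\alpha$.* If $\alpha$ has width 1, rewrite $c_\alpha$ as a letter drawn from $P_\alpha$. Otherwise draw the types $\alpha',\alpha''$ of the children of the root of a random tree of type $\alpha$. Rewrite $c_\alpha$ as $c_{\alpha'}c_{\alpha''}$ if both are exposed, and as a blank of the same width if not.

Let $e_\alpha$ be the probability of the blank. Since $P_\alpha$ is the corresponding mixture of the products $P_{\alpha'}P_{\alpha''}$,

$$\operatorname{def}(c_\alpha)\le3\gamma+e_\alpha .$$

Let $\alpha$ be safe and of width $k$, and couple a run from $c_\alpha$ with a random tree of type $\alpha$. The run produces at most $k$ blanks, and it produces none unless the tree has a node of unexposed type. The expected sum of the terms $e$ along the run equals the expected number of blanks, so it is at most $k\xi$.

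*Rules for $\circ$.* Draw an index $i$ and a completion $T$ of $\varphi_i$ as the source does, conditioned on $|T|\le n$. Reveal $i$ and the width of the slot. Starting at the slot, repeat the following, where $(u,k,v)$ denotes the context of the current node.

1. If $k=1$, reveal its letter $y$ and stop with the phrase $u\,y\,v$.
2. Otherwise reveal the types $\alpha',\alpha''$ of its children. If both are safe, stop with the phrase $u\,c_{\alpha'}c_{\alpha''}\,v$.
3. Otherwise move to the leftmost unsafe child, and reveal the yield of its sibling.

Empty strings are omitted from phrases. If the final context has $\nu$-probability below $\theta$, replace the phrase by $\square_1$. Let $p_\circ$ be the law of the resulting phrase. The scheme is then $\theta$-frequent.

At each stage the context and type of the current node are known. Given everything revealed, its subtree is a random tree of that type, because each move depends only on types and each revealed yield belongs to a sibling. So when the procedure stops, the conditional law of the sentence is exactly $uyv$ or $uP_{\alpha'}P_{\alpha''}v$. Consequently

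$$\operatorname{def}(\circ)\le2\gamma+\Pr[\text{the phrase is replaced}].$$

*The probability of replacement.* Let $\mathcal C$ consist of the contexts that are not rare and the contexts $(u_i,k,v_i)$ with $0\le i\le K$. Then $|\mathcal C|\le n^2/\omega+(K+1)n$. The sentence belongs to the final context. The probability that this context lies in $\mathcal C$ and has $\nu$-probability below $\theta$ is therefore at most $|\mathcal C|\theta\le\eta/12$.

Suppose instead that the final context is outside $\mathcal C$. If the final node is the slot, then $i>K$. If it is not, then it is both unsafe and rare, so $T$ is bad. Each of these events has probability at most $\eta/12$ before conditioning on the length, and hence at most $\eta/6$ afterwards. Altogether, $\operatorname{def}(\circ)\le2\gamma+\eta/2$.

*The cost.* The contexts in a start phrase come from safe types and have total width at most $n$. A run rewrites at most $2n$ symbols. The cost is thus at most

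$$2\gamma+\frac\eta2+6n\gamma+n\xi\le\eta .\qquad\square$$

## 6. Learning context-free sources under Zipf's law

**Theorem 1.** *Fix $a\ge b>1$. There is an algorithm that takes as input $\Sigma,C,m,\ell,\epsilon,\delta$, runs in time polynomial in $\sigma,C,m,\ell,1/\epsilon,1/\delta$, and has the following property for every $G\in\mathcal G(m,\ell)$.*

*With probability at least $1-\delta$ over the inventory, for every $z\in Z(a,b,C)$, the algorithm given examples from $\mu$ outputs with probability at least $1-\delta$ a PCFG $H$ such that $d(P_H,\mu)\le\epsilon$.*

*In particular, context-free sources are learnable under every Zipfian law.*

**Proof:** Let $\epsilon,\delta<1$ and $n=\lceil(24W\ell/(\epsilon\delta))^2\rceil$. By Lemma 3,

$$\mathbb E\,\bar\mu\{|T|>n\}\le\epsilon\delta/8.$$

So $\bar\mu\{|T|>n\}\le\epsilon/2$, except with probability $\delta/4$.

Choose an inverse polynomial $\eta$ with $4\sqrt{n\eta B}\le\epsilon\delta/4$, where $B$ is as in Proposition 1. Take $\theta$ as in Section 5, with $\delta/4$ in place of $\delta$. Any smaller inverse polynomial value also works.

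By Lemma 5 and Proposition 2, the following holds with probability at least $1-\delta$ over the inventory. For every $z\in Z(a,b,C)$, the law $\nu$ obtained by conditioning $\mu$ on $\Sigma^{\le n}$ is within $\epsilon/2$ of $\mu$ and has a $\theta$-frequent scheme of cost at most $\eta$.

Run $\mathcal A(n,\theta,\eta)$, discarding any example as soon as it is seen to be longer than $n$. By Proposition 1 and Markov's inequality, $d(P_H,\nu)>\epsilon/2$ has probability at most $\delta/2$.

Let $N$ be a polynomial bound on the number of examples that $\mathcal A$ needs. The expected number of draws from $\mu$ is at most $2N$. Stopping after $4N/\delta$ draws therefore adds at most $\delta/2$ to the failure probability. □

The hypothesis also generalizes beyond the frequent frames: it rarely produces an ungrammatical sentence, and it covers nearly all of $P$.

**Corollary 1.** *In Theorem 1, put $\kappa=\lceil2\ell\ln(1/\delta)\rceil^{-a}/(2C)$. With overall probability at least $1-3\delta$,*

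$$P_H(L(G))\ge1-\epsilon,\qquad P\{x:P_H(x)<\kappa P(x)\}\le\epsilon/\kappa,\qquad d(P_H,P)\le\epsilon+1-z_0 .$$

**Proof:** The first and third bounds follow from $\mu(L(G))=1$ and $d(\mu,P)\le1-z_0$.

By Jensen's inequality, a random frame has its slot at the root with probability at least $1/(2\ell)$. Except with probability $\delta$, one of the first $\lceil2\ell\ln(1/\delta)\rceil$ frames does, and then $\mu\ge2\kappa P$. On the set in the second bound we have $\mu-P_H\ge\kappa P$. Sum over that set. □

Since $\kappa$ does not depend on $\epsilon$, the second bound can be made arbitrarily small at polynomial cost. For the third, take $z_t=\rho/(t(t+1))$ with $0<\rho\le1$, which lies in $Z(2,2,2/\rho)$. Then $P$ itself is learned to within $\epsilon+\rho$, in time polynomial also in $1/\rho$.

### 6.1. The converse

**Theorem 2.** *Let $z_1\ge z_2\ge\cdots$ be a frequency law under which context-free sources are learnable.*

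1. *There are $b>1$ and $C$ such that $z_t\le Ct^{-b}$ for all $t\ge1$.*
2. *Under the noisy parity assumption, there are $a$ and $C$ such that $z_t\ge t^{-a}/C$ for all $t\ge1$.*

*Hence, under that assumption, context-free sources are learnable under a nonincreasing law if and only if the law is Zipfian.*

**Proof of item 1:** The idea is that a heavy tail leaves too much mass on frames that have never been heard.

Let $G_k$ generate $U_k$ over $\{0,1\}$ with a right-branching tree, each letter being produced by the same nonterminal $X$. It has at most $k$ nonterminals. For some $c\ge1$ and all $k\ge2$, the learner uses at most $(k/\epsilon)^c$ examples on $G_k$ when $\delta=1/4$.

Put $b=1+1/(2c)$, and suppose that $z_t\ge t^{-b}$ for infinitely many $t$. For a large such $t$, take $k=\lceil3\log_2t\rceil$ and a rational $\epsilon$ between $t^{1-b}/40$ and $t^{1-b}/20$. The learner then uses at most $(40k)^c\sqrt t\le t/2$ examples.

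Condition on the examples, on the indices and frames that produced them, and on the learner's coins. This fixes $H$. At least $t/2$ of the first $t$ frames are unused and remain independent random frames. Each has slot $X$ with probability greater than $1/2$, so at least $t/8$ of them do with probability $1-o(1)$. Let $V$ be the set of sentences generated by the unused frames among the first $t$ that have slot $X$. Then $\mu(V)\ge t^{1-b}/8$.

Such a frame generates only two sentences, and a fixed string belongs to $V$ with probability at most $t2^{1-k}\le2/t^2$. By Markov's inequality, $P_H(V)\le1/t$ with probability $1-o(1)$. As $b\le3/2$, we obtain $\mu(V)-P_H(V)>\epsilon$ with probability $1-o(1)$, a contradiction. So $z_t<t^{-b}$ for all large $t$, and item 1 follows.

**Proof of item 2:** The idea is that a light tail allows all the frequent frames to be wasted on padding.

If item 2 fails, then for every $a$ there are infinitely many $t$ with $z_t<t^{-a}$. Put $z_*=\max(z_0,z_1)>0$. Fix a positive rational $\epsilon\le z_*/100$, and fix $\delta=1/20$.

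Given $s\in\{0,1\}^t$, put $p=100t^2$. Following Kearns et al. (1994), we use a right-branching grammar whose spine records the position and the current parity. Ours first emits $0^p$, then a uniform $r\in\{0,1\}^t$, and then the noisy parity of $r$. Its size and sentence length are $O(t^2)$, so the learner uses at most $N=t^{O(1)}$ examples.

All trees of this grammar have the same shape, with three kinds of nodes.

- There are $p$ spine nodes that start in the padding. A frame with such a slot has $F_\varphi=P$.
- There are $p$ nodes that cover one padding letter. A frame with such a slot generates a single sentence, which is itself distributed as $P$.
- There are $2t+1$ other nodes.

Let $E$ be the event that $\varphi_1$ is of the first kind and $\varphi_2,\dots,\varphi_t$ are of the first two kinds. Then

$$\Pr[E]\ge\frac12\Big(1-\frac{t(2t+1)}{2p}\Big)\ge0.49.$$

Given $E$, the learner therefore fails with probability at most $1/9$.

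Let $\mu'$ be $\mu$ with $F_i$ replaced by $P$ for all $i>t$. For large $t$ we have $d(\mu,\mu')\le\epsilon$. So, given $E$, with probability at least $8/9$,

$$d(P_H,\mu')\le z_*/50. \tag{1}$$

We simulate this experiment, conditioned on $E$, using noisy parity examples. Choose the kinds of $\varphi_2,\dots,\varphi_t$ by fair coins, and store one padded example for each frame of the second kind. To answer a request, draw an index from $z$, treating all indices above $t$ alike. Return the stored sentence if that index has one, and a fresh padded example otherwise. A polynomial-size circuit can hold $z_0,\dots,z_t$ precisely enough to change the law of the sample by only $o(1)$.

Because the shape of the tree is fixed, a random frame completed once has law exactly $P$. The simulation is thus otherwise exact unless an index above $t$ is drawn twice. That event has probability at most $N^2z_t$, which is $o(1)$ along an infinite sequence of values of $t$. Event (1) depends only on $H$ and the first $t$ frames. Along this sequence, it holds in the simulation with probability at least $8/9-o(1)$.

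Assume (1). Let $g(r)$ be a bit $y$ that maximizes $P_H(0^pry)$. Outside at most $t$ stored sentences, $\mu'$ equals $z'P$ for some $z'\ge z_*$. If $r$ occurs in no stored sentence and $g(r)\ne\langle r,s\rangle$, then the two strings $0^pr0$ and $0^pr1$ contribute at least $z_*2^{-t}/2$ to $\|P_H-\mu'\|_1$. This norm is at most $z_*/25$. So $g$ errs on a fraction at most $2/25+t2^{-t}\le1/10$ of its inputs.

Let $e_j$ be the $j$-th unit vector. For uniform $r$, we have $g(r)\oplus g(r\oplus e_j)=s_j$ with probability at least $4/5$. Taking the majority of $t$ trials for each $j$ recovers $s$ with probability $1-o(1)$. This contradicts the assumption. □

### 6.2. Beyond context-free grammars

In a multiple context-free grammar of fan-out $f$ (Seki et al., 1991), a nonterminal yields a tuple of at most $f$ strings. Call such a grammar *binary* if every rule either produces one letter, or forms a tuple of nonempty strings by concatenating the entries of the tuples of two children, using each entry exactly once. Frames and sources are defined as before.

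**Theorem 3.** *For every fixed $f$, Theorem 1 holds for probabilistic binary multiple context-free grammars of fan-out at most $f$. The hypothesis is a probabilistic multiple context-free grammar of fan-out at most $f$, not necessarily binary.*

**Proof:** A context now has at most $f$ numbered holes of prescribed lengths, and its width is their total length. Fillers and blanks are tuples. A type records a nonterminal and the lengths of its entries. A phrase has at most $f+3$ components, together with a way of concatenating their entries into a tuple with the required lengths. This allows for the $f+1$ strings and two contexts of a start phrase.

The numbers of types, of contexts containing a given sentence, and of contexts determined by a given frame are bounded by $mn^{O(f)}$, $n^{O(f)}$ and $n^{O(f)}$ respectively. In Lemma 4, replace the pair $(i,j)$ by the order of the holes and the lengths of the strings around them. There are $n^{O(f)}$ possibilities. Two nodes of one tree that agree on these data share their leftmost position and have equal widths, so they coincide. Use these counts in the parameters of Sections 4 and 5.

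The remaining arguments use only the following facts, all of which still hold.

- A tree has $2|T|-1$ nodes, covering distinct sets of positions that are nested or disjoint.
- Disjoint subtrees are independent given their types.
- The context of a descendant is contained in that of its ancestor.
- Concatenation of entries of known lengths is injective, so relative entropy is additive.

Finally, there are polynomially many phrases, and the models can be evaluated in polynomial time by dynamic programming over tuples of at most $f$ factors. □

### 6.3. Miscellaneous remarks

- Exact identification in polynomial time is impossible under any fixed law $z$. Take two right-branching grammars that emit $k-1$ uniform bits by the same rules, and differ only in whether the last letter may be 0 after $0^{k-1}$. Producing $N$ examples involves at most $N$ stored trees and $N$ completions. The two samples can therefore be coupled to agree with probability at least $1-N2^{2-k}$.
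- Our guarantees concern probabilities. Because of smoothing, the support of $H$ is all of $\Sigma^{\le n}$. We do not recover the rules or the parse trees of $G$.
- Theorem 1 uses the lower bound on $z_i$ only for the polynomially many indices $i\le t$. For given parameters, a finite inventory of polynomial size suffices.
- Denis (2001) warns that a helpful teacher may simply encode the target. Our speaker only runs the grammar and remembers random pieces of its derivations. No encoding is agreed upon with the learner.
- The degree of the polynomial is large, and we have not tried to reduce it.

## 7. Conclusion

The property that makes learning possible here is that a distribution can be rebuilt by recombining the fillers of its frequent contexts. It can be stated without reference to a grammar or to Kolmogorov complexity. Zipfian reuse of random frames produces it, with high probability, for every target PCFG. Assuming that noisy parity is hard, no other ranked frequency law makes all these sources learnable in polynomial time.

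Two questions remain. The first is whether the characterization survives when frames may have unboundedly many slots, as in tree-substitution grammars. The second is empirical: whether corpora of child-directed speech have frequent recombination schemes of small cost.
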